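# Learning Worst-Case Control of Finite Observable Systems: Doubly Exponential Data with One Sensor Reading, Polynomial with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much output data is needed to learn a worst-case optimal strategy for an unknown time-invariant system with $n$ hidden states. We assume that, during training, every possible step has non-negligible probability, every state is visited often, and the sensor is *observable*, i.e., its matrix of reading probabilities is well conditioned. When the corresponding parameters and the numbers of actions and observations are polynomial in $n$, the number of episodes needed for long horizons is $\exp(2^{\Theta(n)})$ in the worst case. The lower bound uses a terminal cost: for every horizon $T\ge 2$, there are two such systems with $O(\log T)$ states that no learner can both control with fewer than $2^T/6$ episodes. Expected-cost control of the same systems can be learned from polynomially many episodes. Next, we show that a second, conditionally independent reading of an observable sensor during training removes the obstacle. Polynomial data and time then yield an exact information state for all horizons, without sensor calibration or a rank condition on the dynamics.

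## I. Introduction

Controllers for safety-critical systems are increasingly designed from recorded inputs and outputs rather than from a model. In the *stochastic approach*, the controller minimizes an expected cost. Events too rare to appear in the data then have little effect on performance, and learning is efficient for broad classes of partially observed systems.

In the *non-stochastic approach*, the controller minimizes the cost under the worst admissible disturbances. Dave, Venkatesh, and Malikopoulos [1] introduced approximate information states for this setting and bounded the loss caused by using them. They proposed to learn such a state by collecting exploratory trajectories, listing the outcomes seen after each history, and fitting a recurrent encoder to these lists. Their bound requires accuracy after *every* feasible history, and they gave no bound on the data needed to achieve it.

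There are exponentially many histories, so the method can scale only if a learner can generalize to histories it has not seen. There is reason to expect this. A time-invariant system with $n$ states has a short description, and if its state is measured, seeing each transition once determines its worst-case behavior for all time.

In this paper, we show that this expectation fails under partial observation, even with an observable sensor. We then show that it becomes correct if the sensor can be read twice during training.

### A. Related Work

*1) Control theory:* The set of states consistent with the memory is the classical information state for minimax control [2]. Approximate information states were developed for stochastic problems in [3] and for worst-case problems in [1], [4]. The worst-case results convert a given approximation error into a performance bound, but do not say how much data makes that error small.

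*2) Reinforcement learning:* Worst-case learning with a measured state goes back at least to [5]. With partial observations and expected costs, an observable sensor gives polynomial sample complexity [6], [7]; see [8], [9] for related algorithms. Additional readings during training were studied for expected costs in [10]. These guarantees hold on average over histories, so they do not determine which histories are possible.

*3) System identification:* Spectral methods recover hidden Markov models when both the sensor and the transition matrix are well conditioned [11]–[14]. In that case, the possible transitions can be found by thresholding. Relaxed rank conditions are studied in [15], and [16] gives an exponential lower bound for parameter recovery. Worst-case control does not require the parameters, so such bounds do not settle our question.

### B. Contributions and Organization

Our contributions are:

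1. an elementary bound on the number of episodes that is independent of the horizon and doubly exponential in $n$ (Theorem 1);
2. a lower bound for terminal costs that holds for observable, well-explored systems (Theorem 2), and shows that enumerating histories is optimal, up to a constant in the exponent, for horizons up to $2^{\Omega(n)}$ (Corollary 1); and
3. a polynomial algorithm that learns an exact information state from two conditionally independent observable readings, when the data contain every feasible transition often enough (Theorem 3).

To our knowledge, these are the first sample complexity bounds of their kind for finite partially observed systems. We borrow four ideas: small nondeterministic automata can check a binary counter [17]; repeated squaring produces doubly exponentially small numbers; similar matrix representations generate the same process [18]; and hidden states can be separated by diagonalizing a ratio of moment matrices [11]–[13].

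Section II formulates the problem. Sections III and IV give the upper and lower bounds for one reading. Section V treats two readings, and Section VI concludes.

## II. Modeling Framework

### A. Preliminaries

**1) Notation:** Distributions are column vectors, and stochastic matrices have columns that sum to one. The vector $e_a$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. Norms are Euclidean or spectral, and $H^+$ is the pseudoinverse of $H$.

**2) Matrix Perturbation:** We use two standard facts [19]. If $A$ is diagonalized by a matrix with condition number $\chi$, then
$$\|(zI-A)^{-1}\|\le \chi/\operatorname{dist}(z,\operatorname{spec}A). \tag{1}$$
Hence every eigenvalue of $A+E$ is within $\chi\|E\|$ of $\operatorname{spec}A$. If $H$ and $H'$ have equal rank, then
$$\|H^+-H'^+\|\le 2\|H^+\|\,\|H'^+\|\,\|H-H'\|. \tag{2}$$

### B. Problem Formulation

We consider a finite, time-invariant version of the partially observed system in [1]:
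$$X_{t+1}=f(X_t,U_t,W_t),\qquad Y_t=h(X_t,V_t),\qquad C_t=d(X_t,U_t).$$
The state takes at most $n$ values. Actions, observations, and costs lie in known finite sets $\mathcal U$, $\mathcal Y$, and $\mathcal C\subset[0,1]$. A strategy $\boldsymbol g$ selects $U_t=g_t(Y_{0:t},U_{0:t-1})$. Its performance is
$$\mathcal J(\boldsymbol g):=\max_{t\in\mathcal T}\ \max_{x_0,\,w_{0:T},\,v_{0:T}} C_t ,$$
where $\mathcal T=\{0,\dots,T\}$ for the instantaneous criterion and $\mathcal T=\{T\}$ for the terminal criterion. The optimal value is $\mathcal J^*$.

During training, the initial state, disturbances, and noises are independent, with unknown time-invariant laws that have full support on their feasible sets. These laws induce an initial distribution $\nu$, a transition kernel $P(x'|x,u)$, and a sensor matrix $O$ with entries $O(y|x)$. Conversely, every such triple arises from some $f$ and $h$.

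**Problem 1.** A learner runs $N$ episodes, each from a fresh initial state. It chooses the actions and episode lengths adaptively, and it sees all observations and costs. It must return, with probability at least $2/3$, a strategy with $\mathcal J(\boldsymbol g)=\mathcal J^*$.

The learner knows $n$ and the constants in the following assumptions.

**Assumption 1.** Every positive entry of $\nu$, $P$, and $O$ is at least $p$.

**Assumption 2.** The sensor is $\gamma$-observable: $\|Ov\|\ge\gamma\|v\|$ for all vectors $v$.

**Assumption 3.** Under independent uniform actions, every state has probability at least $q$ at some time $t<k$.

Assumptions 1 and 3 exclude failures hidden behind a rare transition or a rarely visited state. Assumption 2 is the condition used in [6], [7].

A *record* of length $\ell$ is a sequence $(y_t,u_t,c_t)_{t=0}^{\ell-1}$. It is *feasible* if some state trajectory can produce it. A *set-valued model* lists the initial states, the possible readings of each state, the possible successors of each state under each action, and the costs. All these lists are nonempty.

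**Remark 1.** Both $\mathcal J$ and the conditions defining an information state [1, Definition 1] depend only on the feasible records. Suppose a set-valued model has the same feasible records as the system. Then the set of model states consistent with the memory is an exact, recursively updated information state for the system, and the dynamic program of [1] gives an optimal strategy.

## III. Learning by Enumeration

In this section, we show that listing the observed records, as in [1], solves Problem 1 with an amount of data that stops growing with the horizon.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\ell:=\min\{T+1,\,n2^n\}$ and $L:=(|\mathcal U|/p^2)^\ell$. Then $\lceil L\ln(3L)\rceil$ episodes of length $\ell$ solve Problem 1 under either criterion.*

*Proof.* Under uniform actions, each feasible record of length $\ell$ has probability at least $1/L$. There are thus at most $L$ such records, and all are seen with probability at least $2/3$. Select any set-valued model with at most $n$ states that has exactly the observed records of length $\ell$. If $\ell=T+1$, Remark 1 completes the proof.

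Otherwise, we show that two models agreeing up to length $n2^n$ agree at all lengths. Take a shortest record, of length $r$, that is feasible in one model but not in the other. Let $x_0,\dots,x_r$ be a trajectory producing it in the first model. Let $\mathcal Z_t$ be the set of states that the second model can occupy after the first $t$ triples, so that $\mathcal Z_r=\emptyset$. If a pair $(x_t,\mathcal Z_t)$ occurred twice, deleting the triples in between would give a shorter such record. Hence $r<n2^n$. ∎

## IV. A Lower Bound for Observable Systems

In this section, we show that Assumptions 2 and 3 do not remove the double exponential from Theorem 1.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every integer $m\ge1$ and every $\tau\in(0,1/4]$, there are two systems $\Sigma_+$ and $\Sigma_-$ with the following properties.*

*(a) Each has at most $m/c$ states, actions, and observations. Each satisfies Assumptions 1–3 with $p=c\min\{\tau,1/m\}$, $\gamma=c/m$, $q=c/m^2$, and $k=2$.*

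*(b) They share the transition kernel and a $\{0,1\}$-valued cost that is a function of the observation. Their sensor matrices have the same zero entries.*

*(c) For the terminal criterion with any $T\ge2^m$, both have $\mathcal J^*=0$, but every strategy has $\mathcal J=1$ in at least one of them.*

*(d) For this criterion, a learner that achieves $\mathcal J<1$ with probability at least $2/3$ in each system needs $N\ge\tau^{-2^m}/6$ episodes.*

For $\tau=1/4$ and $m=\lfloor\log_2T\rfloor$, this gives $O(\log T)$ states and at least $2^T/6$ episodes.

In Subsection IV-A, we build a chain that can be stopped safely only with knowledge of a sign, whose statistical traces almost cancel. In Subsection IV-B, we add an observable sensor that preserves this cancellation. Subsection IV-C completes the proof.

### A. A Counter That Hides a Sign

The *ordinary actions* are $\mathcal U_0:=\{-1,0,\dots,m-1\}$, where action $i$ has *level* $i$. Two more actions, $\mathrm{stop}_+$ and $\mathrm{stop}_-$, have level $m$. Let
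$$\tau_l:=\tau^{2^l}\quad(0\le l\le m),\qquad \delta:=\tau_m .$$
We use two kinds of components.

*1) Signs:* A *sign of rank $l$* is a variable $s\in\{-1,0,1\}$ that is unchanged by actions of level below $l$. Under any other action:

- if $l=0$, it is kept with probability $\tau$ and otherwise set to $0$;
- if $l\ge1$, it is negated with probability $(1-\tau_l)/2$.

Each such update multiplies its mean by $\tau_l$. Although $\tau_l$ can be very small, every positive transition probability is at least $\tau$.

*2) Monitors:* For $0\le j<m$, *monitor $j$* has the modes even, odd, and bad. It ignores levels below $j$. It moves from even to odd on level $j$, and from odd to even on levels above $j$. In all remaining cases it moves to bad, where it stays.

The *base nodes* are divided into groups. For $0\le l\le m$, the group $\mathcal H_l$ has 3 nodes and holds a sign of rank $l$. For $0\le j<m$, the group $\mathcal A_j$ has 18 nodes $(l,\text{mode},s)$. Here $l\in\{j,j+1\}$ never changes, the mode follows monitor $j$, and $s$ is a sign of rank $l$.

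An ordinary action $i$ acts on the base nodes by a stochastic matrix $K(i)$ that preserves each group. Note that $K(-1)=I$. For a word $w$ of ordinary actions, $K(w)$ is the corresponding product.

A stop action performs one more update and then produces a *label*:

- in $\mathcal H_l$ with $l<m$, the label is the sign;
- in $\mathcal A_j$, it is $0$ if the mode is even, and the sign otherwise;
- in $\mathcal H_m$, it is $0$.

For $\sigma=\pm1$, the action $\mathrm{stop}_\sigma$ *loses* if the label is $-\sigma$. Let $F_\sigma$ be the row vector of losing probabilities, indexed by the node before the stop.

We also define an *ideal* rule, which differs only in $\mathcal H_m$. There, the label equals the sign before the stop with probability $\delta$, and is $0$ otherwise. Its losing probabilities $\tilde F_\sigma$ differ from $F_\sigma$ by at most $\delta$ in each entry.

Let $\mu_\sigma$ be the indicator vector of the following $2m+2$ nodes: sign $\sigma$ in $\mathcal H_0$, sign $-\sigma$ in $\mathcal H_m$, and the nodes $(j,\text{even},-\sigma)$ and $(j+1,\text{even},\sigma)$ in each $\mathcal A_j$.

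For a node $a$ with sign $+1$, let $\bar a$ be the same node with sign $-1$. Write $\alpha_l:=e_a-e_{\bar a}$ for this pair in $\mathcal H_l$, and $\alpha_{j,l}:=e_a-e_{\bar a}$ for $a=(l,\text{even},+1)\in\mathcal A_j$. Then
$$\mu_+-\mu_-=\sum_{j=0}^{m-1}v_j,\qquad v_j:=\alpha_j-\alpha_{j+1}-\alpha_{j,j}+\alpha_{j,j+1}. \tag{3}$$

**Lemma 1.** *For $\sigma=\pm1$:*

*(i) $\tilde F_\sigma K(w)v_j=0$ for all $w$ and $j$.*

*(ii) $F_\sigma K(w^*)\mu_\sigma=0$ for a word $w^*$ of length $2^m-1$.*

*(iii) $F_{-\sigma}K(w)\mu_\sigma>0$ for all $w$.*

*Proof.* (i) All rules commute with negation of the sign. Therefore $\tilde F_\sigma K(w)(e_a-e_{\bar a})$ equals $-\sigma$ times the mean ideal label of the chain started at $a$.

Let $r_l$ count the actions of level at least $l$ in $w$ followed by the stop. For $a\in\mathcal H_l$, the mean label is $\tau_l^{r_l}$. This includes $l=m$, because $r_m=1$. For $a=(l,\text{even},+1)\in\mathcal A_j$, the mean label is $0$ if monitor $j$ ends in the even mode, and $\tau_l^{r_l}$ otherwise.

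If monitor $j$ does not end in the even mode, the four terms of $v_j$ cancel in pairs. If it does, the actions of level at least $j$ alternate between level $j$ and higher levels, ending with a higher level. Then $r_j=2r_{j+1}$, and the remaining terms give $\tau_j^{r_j}-\tau_{j+1}^{r_{j+1}}=0$.

(ii) For $t=1,\dots,2^m$, let the $t$-th action have level equal to the exponent of $2$ in $t$. The last action is the stop, and the others form $w^*$. Monitor $j$ reacts at the multiples of $2^j$, where the levels alternate as required. Every monitor thus ends in the even mode. The only possible nonzero label comes from $\mathcal H_0$ and equals $\sigma$.

(iii) The sign $\sigma$ in $\mathcal H_0$ survives every update with positive probability. ∎

### B. An Observable Sensor

A known observable sensor would distinguish $\mu_+$ from $\mu_-$. We prevent this by constructing a symmetry of the dynamics that maps one initial condition to the other, and then absorbing it into the unknown sensor probabilities.

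*1) A symmetry:* Let $\mathcal Q_j:=\mathcal H_j\cup\mathcal A_j\cup\mathcal H_{j+1}$, which has 24 nodes, and let $K_j(i)$ be the restriction of $K(i)$ to it. Let $E_j$ be the orthogonal projector of $\mathbb R^{\mathcal Q_j}$ onto the span of all vectors $K(w)v_j$. This span is invariant under $K_j(i)$. Its vectors sum to zero on each group, and by Lemma 1 they are annihilated by $\tilde F_\pm$. In particular,
$$E_jK_j(i)E_j=K_j(i)E_j,\qquad E_j\mathbf 1=0. \tag{4}$$

For each $j$, add a new group $\mathcal B_j$ of *auxiliary nodes*, which is a copy of $\mathcal Q_j$. Extend $F_\sigma$ and $\tilde F_\sigma$ by zero to these nodes. A pair $a\to b$ is an *edge* if $a$ and $b$ lie in the same group (possibly $a=b$), or if $a\in\mathcal B_j$ and $b\in\mathcal Q_j$. On the enlarged node set, we define four objects.

- $R$ is the stochastic matrix that follows a uniformly chosen outgoing edge. Its entries on edges are at least $1/48$.
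- $M(i)$ is block diagonal. It equals $K(i)$ on the base nodes and $6\cdot\mathbf 1\mathbf 1^\top+K_j(i)E_j$ on $\mathcal B_j$. The entries of $K_j(i)E_j$ have absolute value at most $\sqrt{24}<5$, so the latter block has entries in $[1,11]$.
- $Z$ maps the coordinates of each $\mathcal B_j$ to those of $\mathcal Q_j$ by $E_j$, and is zero elsewhere. We set $S:=I+Z$.
- $\rho_\sigma$ is the vector equal to $\mu_\sigma$ on the base nodes and to $2\cdot\mathbf 1-v_j$ on $\mathcal B_j$, divided by $50m+2$. It is a probability vector.

**Lemma 2.** *The matrix $S$ has inverse $I-Z$ and commutes with $R$ and every $M(i)$. Moreover,*
$$\mathbf 1^\top S=\mathbf 1^\top,\qquad \tilde F_\sigma S=\tilde F_\sigma,\qquad S\rho_+=\rho_- .$$

*Proof.* The range of $Z$ is supported on the base nodes, on which $Z$ vanishes. Thus $Z^2=0$.

On the base nodes, $R$ averages within groups, so $RZ=0$. Each column of $R$ is constant on each $\mathcal B_j$, so $ZR=0$ by (4).

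On the coordinates of $\mathcal B_j$, both $ZM(i)$ and $M(i)Z$ act as $K_j(i)E_j$, again by (4). On the base coordinates, both vanish.

The properties of the span give $\mathbf 1^\top Z=0$ and $\tilde F_\sigma Z=0$. Finally, $E_j(2\cdot\mathbf 1-v_j)=-v_j$, so (3) gives $Z\rho_+=\rho_--\rho_+$. ∎

*2) The state space:* A state will record the edge last traversed and a bounded amount of information about the last action. To each edge, we attach a partition of $\mathcal U_0$ into *classes*, omitting empty ones:

- $\{i<j\}$, $\{j\}$, $\{i>j\}$, if its source is in $\mathcal A_j$ or $\mathcal B_j$;
- $\{i<l\}$, $\{i\ge l\}$, if its source is in $\mathcal H_l$.

Let $\Xi$ be the set of triples $\xi=(a,b,\mathcal I)$, where $a\to b$ is an edge and $\mathcal I$ is one of its classes. Then $n_0:=|\Xi|=O(m)$.

For $\xi=(a,b,\mathcal I)$, define the matrix-valued function $L_\xi(i):=e_be_a^\top$ if $i\in\mathcal I$, and $L_\xi(i):=0$ otherwise. Let $\mathcal L$ be the span of these functions. For $L\in\mathcal L$, let $L[\xi]$ be the coefficient of $L_\xi$. Both $M$ and the constant function $R$ belong to $\mathcal L$.

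**Lemma 3.** *The map $L\mapsto SLS^{-1}$ preserves $\mathcal L$. In the basis $(L_\xi)$, its matrix has entries in $[-1,1]$ and smallest singular value at least $1/97$.*

*Proof.* No edge leads from a base node to an auxiliary node, so $ZLZ=0$ and
$$SLS^{-1}=L+(ZL-LZ).$$
We evaluate the second term at $L=L_\xi$.

- If the edge of $\xi$ leads from $\mathcal B_j$ to $\mathcal Q_j$, the term vanishes.
- If the edge lies within $\mathcal B_j$, the term places one column of $E_j$ on edges from $\mathcal B_j$ to $\mathcal Q_j$, with the same class.
- If the edge lies within a base group, the term places one row of $-E_j$ on such edges, for each of the at most two sets $\mathcal Q_j$ containing that group. The class of $\xi$ is a union of at most two classes of these edges.

Thus $\mathcal L$ is preserved. The map $D(L):=ZL-LZ$ has zero diagonal, entries in $[-1,1]$, and at most 96 nonzero entries in each row and column. Hence $\|D\|\le96$. The inverse of $I+D$ is conjugation by $I-Z$, which equals $I-D$ and has norm at most 97. ∎

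*3) The two systems:* Set $S_+:=I$, $S_-:=S$, $\lambda:=1/1056$, and $\kappa:=1/(384n_0)$. For a *blank* symbol $\varnothing$ and symbols $(\xi,\pm)$, define
$$\Gamma^\sigma_\varnothing:=\lambda M,\qquad \Gamma^\sigma_{(\xi,\pm)}:=\frac{R-\lambda M}{2n_0}\pm\kappa\,S_\sigma L_\xi S_\sigma^{-1}. \tag{5}$$
These functions belong to $\mathcal L$ and sum to $R$. Every coefficient of $R-\lambda M$ is at least $1/96$. By Lemma 3, every coefficient of $\Gamma^\sigma_{(\xi,\pm)}$ is therefore at least $\kappa$.

The states of $\Sigma_\sigma$ are the pairs $(\xi,\zeta)\in\Xi\times\{0,1\}$ and two absorbing states, win and lose. We add two actions, $\mathrm{claim}_0$ and $\mathrm{claim}_1$. In the state $((a,b,\mathcal I),\zeta)$, we call $b$ the *current node*. The system is specified as follows.

- *Initial state.* Draw $a$ from $\rho_\sigma$ and $b$ from $Re_a$. Take the class containing $-1$, and an independent uniform bit $\zeta$.
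- *Ordinary action $i$.* Draw $b'$ from $Re_b$ and move to $((b,b',\mathcal I'),\zeta)$, where $\mathcal I'$ is the class containing $i$.
- *Action $\mathrm{stop}_s$.* Move to lose with probability $F_s(b)$, and otherwise to win.
- *Action $\mathrm{claim}_z$.* Move to win if $z=\zeta$, and otherwise to lose.
- *Sensor.* The state $(\xi,\zeta)$ produces the symbol $y$ with probability $\Gamma^\sigma_y[\xi]/R[\xi]$. The observation is $\varnothing$ if $y$ is blank, and $(y,\zeta)$ otherwise. The states win and lose are observed exactly.
- *Cost.* The cost is $0$ in win and $1$ elsewhere.

The bit $\zeta$ gives the controller a safe exit after any non-blank observation. The worst case is thus decided by the all-blank history.

### C. Proof of Theorem 2

*Parts (a) and (b).* The size bounds and part (b) follow from the construction. Positive transition probabilities are at least $\min\{\tau,1/48\}$. Positive sensor probabilities are at least $\min\{\lambda\tau,\kappa\}$. Positive initial probabilities are at least $1/(96(50m+2))$. This gives Assumption 1.

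Every node is the target of an edge from an auxiliary node. It is therefore the current node at time 0 with probability $\Omega(1/m)$. There are $m+5$ actions, so every state has probability $\Omega(1/m^2)$ at time 1. This gives Assumption 3.

For Assumption 2, fix $\zeta$ and subtract the row $((\xi,-),\zeta)$ of $O$ from the row $((\xi,+),\zeta)$. The result is supported on the states $(\xi',\zeta)$, where it equals
$$2\kappa\,(S_\sigma L_\xi S_\sigma^{-1})[\xi']\,/\,R[\xi'].$$
By Lemma 3 and $R[\xi']\le1$, these differences form a square matrix with smallest singular value at least $2\kappa/97$. The states win and lose have their own rows. Using $a^2+b^2\ge(a-b)^2/2$, we obtain $\|Ov\|\ge(\sqrt2\,\kappa/97)\|v\|$.

*Part (c).* Fix ordinary actions $i_0,\dots,i_{t-1}$. By construction, the joint probabilities of the symbols $y_{0:t}$ and the current node form the vector
$$\Gamma^\sigma_{y_t}(i_{t-1})\cdots\Gamma^\sigma_{y_1}(i_0)\,\Gamma^\sigma_{y_0}(-1)\,\rho_\sigma. \tag{6}$$
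In particular, the all-blank history is feasible under every word $w$. After it, both values of $\zeta$ are possible, and the possible current base nodes are exactly the support of $K(w)\mu_\sigma$.

In $\Sigma_\sigma$, consider the strategy that claims $\zeta$ as soon as it is displayed, and otherwise plays $w^*$ followed by $\mathrm{stop}_\sigma$. By Lemma 1(ii), it always reaches win by time $2^m$. Thus $\mathcal J^*=0$.

Now follow an arbitrary strategy along the all-blank history. If it plays only ordinary actions before time $T$, its terminal cost is 1. If its first other action is a claim, that claim can be wrong. If that action is $\mathrm{stop}_s$, it can lose in $\Sigma_{-s}$ by Lemma 1(iii).

*Part (d).* Let $\tilde\Sigma_\sigma$ be $\Sigma_\sigma$ with the ideal stopping rule. By Lemma 2 and (5),
$$\Gamma^-_y(i)=S\,\Gamma^+_y(i)\,S^{-1},\qquad \rho_-=S\rho_+ .$$
Hence the vector (6) for $\sigma=-1$ is $S$ times the vector for $\sigma=+1$.

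The probability of a symbol sequence is obtained by applying $\mathbf 1^\top$ to (6). The probability of that sequence followed by a losing $\mathrm{stop}_s$ is obtained by applying $\tilde F_s$. Both row vectors are fixed by $S$. The bit $\zeta$ is independent of the nodes and symbols. Consequently, $\tilde\Sigma_+$ and $\tilde\Sigma_-$ give the same probability to every observation sequence under every action sequence. They therefore generate the same data distribution for every adaptive learner.

An episode contains at most one effective stop. Thus $\Sigma_\sigma$ and $\tilde\Sigma_\sigma$ can be coupled to disagree with probability at most $\delta$ per episode. The learner's output distributions in $\Sigma_+$ and $\Sigma_-$ then differ by at most $2N\delta$ in total variation. By part (c), the sets of strategies with $\mathcal J<1$ in the two systems are disjoint. Success in both requires $2N\delta\ge1/3$. ∎

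### D. The Sample Complexity

Consider all systems with at most $n$ states, actions, and observations that satisfy Assumptions 1–3 with $\gamma=n^{-2}$, $q=n^{-3}$, and $k=2$. Let $N^*(n,p,T)$ be the least number of episodes that solves Problem 1 on this class under the terminal criterion.

**Corollary 1.** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $n$, all $p\le n^{-2}$, and all $T\ge2$,*
$$c_1\min\{T,2^{c_1n}\}\ \le\ \frac{\log N^*(n,p,T)}{\log(1/p)}\ \le\ c_2\min\{T,n2^n\}.$$
*In particular, if $1/p$ is also polynomial in $n$, then $\sup_TN^*(n,p,T)=\exp(2^{\Theta(n)})$.*

*Proof.* The upper bound follows from Theorem 1, since $|\mathcal U|\le1/p$. For the lower bound, apply Theorem 2 with $m=\min\{\lfloor\log_2T\rfloor,\lfloor cn\rfloor\}$ and $\tau=p/c$. For large $n$, both systems belong to the class, and
$$\log N^*\ge2^m\log(c/p)-\log6\ge2^{m-1}\log(1/p).\qquad∎$$

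**Remark 2.** An approximate information state model with error bound $\alpha_0$, in the notation of [1, Theorem 4], yields a strategy with loss at most $2\alpha_0$. Theorem 2 thus applies to every method that learns such a model with $\alpha_0<1/2$, whatever its architecture or training loss. In contrast, the costs in $\Sigma_\pm$ are observed, so [6], [7] learn an $\epsilon$-optimal strategy for the *expected* cost from a number of episodes polynomial in $m$, $T$, and $1/\epsilon$.

## V. Learning from Two Readings

In this section, each training step also provides a second reading $Y'_t\in\mathcal Y'$ from an unknown sensor matrix $O'$. Reading the same sensor twice, with fresh noise, is the case $O'=O$. The learned strategy uses only $Y_t$.

The process disturbances no longer need to be random. We fix arbitrary feasible state and action sequences for the episodes, and assume that all readings are independent given these sequences. This permits open-loop exploration, with any disturbances that do not depend on the sensor noise.

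A *visit* is one time step of one episode. No action or cost is recorded at the last visit of an episode.

**Definition 1.** A data set with $N_v$ visits is *$\theta$-rich* if every possible initial state begins at least $\theta N_v$ episodes, and every possible transition $(x,u,x')$ occurs at least $\theta N_v$ times.

**Theorem 3.** *Suppose that $O$ and $O'$ are $\gamma$-observable, the positive entries of $O$ are at least $p$, and the data are $\theta$-rich. There is an algorithm, given $n,p,\gamma,\theta$, and $\beta\in(0,1)$, with the following property. If $N_v$ exceeds a fixed polynomial in*
$$n,\ |\mathcal U|,\ |\mathcal Y|,\ |\mathcal Y'|,\ |\mathcal C|,\ 1/p,\ 1/\gamma,\ 1/\theta,\ 1/\beta,$$
*then, with probability at least $1-\beta$, it returns a set-valued model with at most $n$ states and exactly the feasible records of the system, of all lengths. It runs in polynomial time, using standard singular value and eigenvalue computations.*

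The algorithm need not recover the hidden states. The proof rests on showing that any states it fails to separate can be merged without changing the feasible records.

### A. States That Can Be Merged

**Definition 2.** Two states are *twins* if both or neither are initial and, under every action, they have the same predecessors, successors, and cost.

Twins may have different possible readings. Given a partition of the states into *cells* of pairwise twins, we define a *quotient model*. A cell is initial, can produce a reading, or has a transition into another cell whenever one of its members does. Its cost is the common cost of its members.

**Lemma 4.** *The quotient model has the same feasible records as the system.*

*Proof.* Every trajectory of the system projects to a trajectory of the quotient. Conversely, let the cells $\mathcal S_0,\mathcal S_1,\dots$ produce a record in the quotient. Choose $x_t\in\mathcal S_t$ that can produce $y_t$. Then $x_0$ is initial and the costs agree.

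There is a transition $(z,u_t,z')$ with $z\in\mathcal S_t$ and $z'\in\mathcal S_{t+1}$. Twins share successors, so $(x_t,u_t,z')$ is a transition. Twins share predecessors, so $(x_t,u_t,x_{t+1})$ is a transition. ∎

Let $\mathbb E$ average over a uniformly chosen visit and over the sensor noise. Write $X,Y,Y',U,C$ for the variables of that visit, with superscripts $-$ and $+$ for its neighbors in the episode.

The *context* $\Phi$ stacks the indicator that the visit starts an episode and the indicator vectors of $(Y^-,U^-)$, $(U,Y^+)$, and $(U,C)$. Undefined blocks are set to zero. Thus $\|\Phi\|\le2$. Let $\phi(x):=\mathbb E[\Phi\mid X=x]$.

**Lemma 5.** *If $x$ and $x'$ are not twins, then $\|\phi(x)-\phi(x')\|\ge\gamma\theta$.*

*Proof.* Note that $\gamma\le1$. The first coordinate of $\phi(x)$ is at least $\theta$ if $x$ is initial, and zero otherwise. The coordinate $(u,c)$ is at least $\theta$ if $c=d(x,u)$, and zero otherwise. This covers differences in initial status and cost.

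For each $u$, the block of $\phi(x)$ indexed by $(Y^-,u)$ equals $Ob$, where $b(z)$ is the fraction of visits to $x$ preceded by the state $z$ and the action $u$. This fraction is at least $\theta$ if $(z,u,x)$ is a transition, and zero otherwise. Different predecessors thus give vectors $b$ at distance at least $\theta$, and blocks at distance at least $\gamma\theta$. The same argument applies to successors. ∎

### B. Proof of Theorem 3

*1) A matrix that separates non-twins:* Draw a standard Gaussian vector $\omega$ of the same dimension $D_\Phi$ as $\Phi$. Set
$$\psi:=1+2\|\omega\|+\omega^\top\Phi,\qquad \eta(x):=\mathbb E[\psi\mid X=x]\ge1,\qquad \Delta:=\beta\gamma\theta/n^2 .$$
By Lemma 5, a given pair of non-twins has $|\eta(x)-\eta(x')|<\Delta$ with probability at most $0.8\beta/n^2$. By Markov's inequality, $\|\omega\|^2>10D_\Phi/\beta$ with probability at most $\beta/10$. We condition on none of these events occurring, which has probability at least $1-\beta/2$.

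Let $\pi(x)\ge\theta$ be the fraction of visits to $x$. At each visit, $Y$, $Y'$, and $\Phi$ are independent. Therefore
$$H_0:=\mathbb E[e_Ye_{Y'}^\top]=O\operatorname{diag}(\pi)O'^\top,$$
$$H_1:=\mathbb E[\psi\,e_Ye_{Y'}^\top]=O\operatorname{diag}(\eta)\operatorname{diag}(\pi)O'^\top .$$
Both sensor matrices have full column rank, so
$$A:=H_1H_0^+=O\operatorname{diag}(\eta)O^+ . \tag{7}$$
The columns of $O$, together with an orthonormal basis of their orthogonal complement, diagonalize $A$ with condition number at most $\chi:=\sqrt n/\gamma$. The eigenvalues are the numbers $\eta(x)$ and possibly $0$.

*2) Estimation:* We replace every expectation by its average over the visits. Each term in such an average is bounded by $1+4\|\omega\|$ and depends on readings from at most three consecutive visits. Each entry therefore has variance at most $5(1+4\|\omega\|)^2/N_v$.

By Chebyshev's inequality, any prescribed inverse-polynomial accuracy is reached with polynomial $N_v$ and probability at least $1-\beta/2$. This holds simultaneously for $H_0$, $H_1$, and the frequencies of $Y$, of $Y$ at starting visits, and of $(Y,U,C,Y^+)$.

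The nonzero singular values of $H_0$ are at least $\gamma^2\theta$. From its estimate, discard the singular values below $\gamma^2\theta/2$. Once the estimation error is at most $\gamma^2\theta/4$, this gives the correct rank and at most doubles the error. By (2), we obtain an estimate $\hat A$ of $A$ with any prescribed inverse-polynomial accuracy.

*3) The cells:* Let $r:=\Delta/(8(n+1))$. Form the connected components $\Omega$ of the union of the open discs of radius $r$ around the eigenvalues of $\hat A$. Discard the component containing $0$, if there is one.

By Lemma 6 in the Appendix, each component has diameter at most $\Delta/2$. By the same lemma, the sets
$$\mathcal S_\Omega:=\{x:\eta(x)\in\Omega\}$$
for the remaining components partition the states. They are cells of pairwise twins, by the choice of $\omega$. The lemma also shows that the spectral projector of $\hat A$ for $\Omega$ approximates
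$$E_\Omega:=O\operatorname{diag}(\mathbf 1_{\mathcal S_\Omega})O^+$$
with any prescribed inverse-polynomial accuracy.

*4) The quotient model:* Let $a_\Omega:=E_\Omega^\top\mathbf 1$, viewed as a function on $\mathcal Y$. Then $\sum_ya_\Omega(y)O(y|x)$ equals $1$ if $x\in\mathcal S_\Omega$, and $0$ otherwise. Consider the three quantities
$$\mathbb E\big[\mathbb I(\text{start})\,a_\Omega(Y)\big],\qquad \big(E_\Omega\,\mathbb E[e_Y]\big)(y),\qquad \mathbb E\big[a_\Omega(Y)\,\mathbb I(U=u,C=c)\,a_{\Omega'}(Y^+)\big].$$

- The first is the fraction of visits that start an episode in $\mathcal S_\Omega$.
- The second is $\sum_{x\in\mathcal S_\Omega}\pi(x)O(y|x)$.
- The third is the fraction of visits that move from $\mathcal S_\Omega$ to $\mathcal S_{\Omega'}$ with action $u$ and cost $c$.

Each is at least $p\theta$ if the corresponding item belongs to the quotient model, and zero otherwise. Since $\|E_\Omega\|\le\chi$, Steps 2 and 3 estimate all of them within $p\theta/4$ from polynomially many visits. Thresholding at $p\theta/2$ recovers the quotient model exactly. Lemma 4 completes the proof. ∎

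**Corollary 2.** *Suppose Assumptions 1–3 hold and the sensor can be read twice during training, with conditionally independent noise. Then a number of episodes polynomial in $n,|\mathcal U|,|\mathcal Y|,|\mathcal C|,k,1/p,1/q,1/\gamma$ solves Problem 1 for all horizons and both criteria. The learner obtains an exact information state of at most $n$ bits.*

*Proof.* Run episodes with $k$ independent uniform actions. Each possible transition or initial state occurs in an episode with probability at least $pq/|\mathcal U|$. By Hoeffding's inequality, polynomially many episodes are $\theta$-rich for $\theta=pq/(2|\mathcal U|(k+1))$, with probability at least $5/6$. Apply Theorem 3 with $\beta=1/6$, and then Remark 1. ∎

**Remark 3.** Corollary 2 applies to the systems of Theorem 2. For $\tau=1/4$ and $m=\lfloor\log_2T\rfloor$, the second reading lowers the number of episodes from at least $2^T/6$ to a polynomial in $\log T$. The polynomial running time covers learning and updating the information state. The subsequent dynamic program can still range over $2^n$ sets.

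## VI. Conclusion

In this paper, we studied the data needed to learn information states for worst-case control of finite systems. With one reading per step, observability and frequent visits to every state do not make learning efficient. For polynomially bounded parameters, the number of episodes needed for long horizons is doubly exponential in the number of states. With two conditionally independent observable readings, it is polynomial and independent of the horizon.

Our lower bound uses a terminal cost, finely tuned probabilities, and action and observation sets that grow linearly with the state space. We leave open the sample complexity for randomly perturbed probabilities and for observable systems with a fixed number of actions. It also remains to extend Theorem 3 to dependent sensor noise and to continuous state spaces.

## Appendix – Stability of Clustered Spectral Projectors

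In this appendix, we give the standard perturbation argument used in Theorem 3.

**Lemma 6.** *Let $A$ be an $s\times s$ matrix with at most $n+1$ distinct eigenvalues, diagonalized with condition number at most $\chi$. Let $r>0$ and $\varepsilon:=\|\hat A-A\|\le r/(4(n+1)\chi)$. Consider the connected components $\Omega$ of the union of the open discs of radius $r$ around the eigenvalues of $\hat A$. These components cover $\operatorname{spec}A$. Each contains an eigenvalue of $A$ and has diameter at most $4(n+1)r$. The spectral projectors of $A$ and $\hat A$ for each $\Omega$ differ by at most $8s\chi^2\varepsilon/r$.*

*Proof.* By (1), the eigenvalues of $A+t(\hat A-A)$, for $0\le t\le1$, stay in the closed discs of radius $\chi\varepsilon$ around $\operatorname{spec}A$. By continuity, every component of the union of these discs contains an eigenvalue of $\hat A$. Thus every point of either spectrum is within $2(n+1)\chi\varepsilon\le r/2$ of the other spectrum. This proves the first two claims.

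Each $\Omega$ is connected and is covered by at most $n+1$ discs of radius $2r$. This gives the diameter bound.

The boundary of $\Omega$ has length at most $2\pi rs$. Its points are at distance at least $r$ from $\operatorname{spec}\hat A$, and hence at least $r/2$ from $\operatorname{spec}A$. On this boundary, the resolvent of $A$ has norm at most $2\chi/r$ by (1). The resolvent of $\hat A$ has norm at most $4\chi/r$ by a Neumann series. The two resolvents therefore differ by at most $8\chi^2\varepsilon/r^2$. Integrating over the boundary and dividing by $2\pi$ gives the last claim. ∎
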